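# Localization of data injection attacks without false accusations: a convex order limit for randomized gossip

Claude

*Autonomous unpublished manuscript*

***Abstract*—A standard defense of gossip averaging lets each node test its neighbors over repeated runs and cut the links that look malicious. We determine what this defense can achieve against arbitrary insiders if normal nodes must almost never be cut. The readings lie in $[0,1]$, are i.i.d. across runs and have a common marginal law $\mu$. The attackers control their messages but not the link clocks, and want the consensus to follow a target with law $\nu$.**

**We give a local rule, with no added communication, that works on every graph and against any number of attackers. It keeps the consensus at long-run distance at least $\delta(\nu,\mu)$ from the target, where $\delta$ is the transport distance from $\nu$ to the laws dominated by $\mu$ in convex order. On 2-connected graphs of minimum degree $d$, this is optimal in the limit of long runs and rare false accusations. A single attacker reaches the bound against every non-cryptographic cutting rule that avoids false accusations under $\lceil d/2\rceil$ attackers and unknown dependence between readings. Knowing that the readings are independent gains at most $1/d$, if $d\ge3$ and the rule must tolerate attackers surrounding a link.**

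**Detection behaves differently. If the variance of the readings around one another is known and the normal nodes are connected, a local test asymptotically confines undetected attackers to the error they would cause by acting honestly.**

***Index terms*—** data injection attack, attack localization, randomized gossip protocol, convex order, covering graphs

## I. Introduction

Gossip protocols compute a network average through pairwise exchanges, so one insider can move the result anywhere. Gentz, Wai, Scaglione and Leshem [1] proposed a remedy that needs neither keys nor extra messages. Each node collects statistics over many runs, decides whether an attack is present (*detection*), and cuts the neighbors responsible for it (*localization*). They analyzed this for attackers that send a target value plus decaying noise, where the target has a different mean from the readings.

This paper asks how far the remedy goes when the attackers may do anything. The obstacle is framing. A normal node forwards what it hears, so attackers can make it look guilty. We call a rule *safe* if, whatever the attackers do, it is unlikely ever to cut a link between two normal nodes.

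Our main result, Theorem 1, identifies what safe rules can prevent. For 2-connected graphs and unknown dependence between readings, it says the following in the limit of long runs and rare false accusations:

> *The attackers can impose a target forever if and only if its law is dominated in convex order by the law of one reading.*

For every other target, the theorem gives the exact distance at which the consensus can be held. One rule attains this distance for all targets at once. It removes every persistent bias, against any number of attackers. Conversely, no safe rule in this model can tie the consensus to the actual readings. With binary sensors, one attacker can mirror the result run after run. The attack is detected, but its source cannot safely be cut.

The tests of [1] were extended to other statistics and to optimization in [2]–[4], for specified attack models. Among recent identification methods, [5] controls the false discovery rate when attackers draw data from a contaminating distribution. The ejection bounds of [6] assume given per-round error rates. Guarantees against general attackers have relied on further resources:

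- known linear dynamics and $(2f+1)$-connectivity against $f$ attackers [7], [8];
- two-hop information [9];
- physical trust observations [10];
- signatures [11];
- a central server with an honest majority [12].

For detection alone, the closest work is [13], which validates decentralized learning through additional checks exchanged between nodes. Statistical fraud detection also appears in Byzantine agreement [14]. To our knowledge, the limit of safe localization in gossip has not been determined before.

Two ideas are borrowed. Our rule monitors martingales, as does the filter of [12]. The new difficulty is that a normal node must pass its neighbors' tests while relaying adversarial values. Our attacks use the covering argument of Fischer, Lynch and Merritt [15], and the number $\lceil d/2\rceil$ reflects Dolev's connectivity bound [16]. Here the simulated network must also pass every statistical test, and this requirement produces the convex order.

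Section II describes the model. Section III treats detection and then localization. Section IV evaluates three examples and concludes.

## II. Consensus Network Model

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, minimum degree $d$ and maximum degree $\Delta$. The protocol runs in instances $k=1,2,\dots$, each of duration $T$.

At the start of instance $k$, node $i$ obtains a reading $\gamma_i[k]\in[0,1]$. The vectors $\boldsymbol\gamma[k]$ are i.i.d. with a law $P$ whose coordinates all have law $\mu$. We write $\mathcal P(\mu)$ for the set of all such joint laws, and $x^{av}[k]$ for the average reading.

**Randomized consensus protocol:**

1. Node $i$ sets $x_i^k(0)=\gamma_i[k]$.
2. Each link has an independent rate-one Poisson clock, observed by both ends. When it rings, the two ends send each other their states.
3. A node with state $x$ that receives $v\in[0,1]$ moves to $(x+v)/2$. If it receives no such value, it keeps its state.
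4. Node $i$ outputs $x_i^k(T)$.

This is the protocol of [1], [17] in continuous time, with all links equally likely.

**Fact 1** *On a connected graph with $N$ nodes and average reading $z$,*
$$\mathbb E\|\boldsymbol x(T)-z\mathbf 1\|^2\le \tfrac N4\,e^{-T/(2N^2)}.\tag{1}$$
*In particular, $\mathbb E|x_i(T)-z|\le 1/(2\sqrt N)$ whenever $T\ge4N^2\ln N$.*

Indeed, a ring of $(i,j)$ lowers $\|\boldsymbol x-z\mathbf 1\|^2$ by $(x_i-x_j)^2/2$. Cauchy–Schwarz along a path gives $\|\boldsymbol x-z\mathbf 1\|^2\le N^2\sum_{(i,j)\in E}(x_i-x_j)^2$, and (1) follows.

### A. Data Injection Attack

The nodes in a set $V_s$ are attackers. The remaining $h\ge1$ nodes form the set $V_r$ of normal nodes. Attackers may collude and may send anything, or nothing. They know the current readings and all past rings and messages. They cannot alter the clocks or foresee future rings and readings.

In instance $k$ the attackers are given a target $\alpha[k]\in\mathbb R$ with law $\nu$ and $\mathbb E|\alpha[k]|<\infty$. The pairs $(\boldsymbol\gamma[k],\alpha[k])$ are i.i.d., and the target may depend on the current readings. The attackers want to make
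$$D_i(K):=\frac1K\sum_{k=1}^K\big|x_i^k(T)-\alpha[k]\big|\tag{2}$$
small at the normal nodes. Define
$$\delta(\nu,\mu):=\sup\Big\{\int\varphi\,d\nu-\int\varphi\,d\mu\ :\ \varphi:\mathbb R\to\mathbb R\text{ convex and 1-Lipschitz}\Big\}.\tag{3}$$
This quantity vanishes exactly when $\nu$ is dominated by $\mu$ in convex order, written $\nu\le_{cx}\mu$. It is at least the difference of the two means.

**Fact 2** *For laws $\nu,\mu$ on $\mathbb R$ with finite means,*
$$\delta(\nu,\mu)=\inf\ \mathbb E\big|\alpha-\mathbb E[\gamma\mid\alpha]\big|,\tag{4}$$
*where the infimum is over all couplings of $\alpha\sim\nu$ and $\gamma\sim\mu$.*

This is the duality of Gozlan, Roberto, Samson and Tetali [18, Theorem 2.11(3)] for the cost $|\cdot|$. It is a quantitative form of Strassen's theorem [19].

## III. Detection and Localization of Data Injection Attacks

A *localization rule* is a public algorithm, run by each normal node, that decides when to cut a link. A cut link is silent forever. The rule may depend on $G$, $T$, the node's identity and the statistical model. It may use private coins and attach any side information to messages, but no secrets are distributed in advance.

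After each of its own cuts, a node may update its state arbitrarily within $[0,1]$ for a finite number of instances. At all other times it follows the protocol on its remaining links.

Let $\mathcal P$ be a set of joint laws for the readings. A rule is *$(\varepsilon,f)$-safe on $\mathcal P$* if, for every $P\in\mathcal P$ and every strategy of at most $f$ attackers,
$$\mathbb P(\text{some normal node ever cuts a normal neighbor})\le\varepsilon.\tag{5}$$

### A. Detection

We begin with the task of raising an alarm while the plain protocol runs. It suffices to square the temporal difference used in [1].

Let $\omega_i[k]$ be the length of the range of $x_i^k$ over $[T/2,T]$. Set $\omega_i[k]=1$ if some link of $i$ does not ring in that window. Put $\tau=\sqrt{\ln(2n/\varepsilon)/(2K)}$. Node $i$ raises an alarm if
$$\frac1K\sum_{k=1}^K\big(x_i^k(T)-\gamma_i[k]\big)^2>\sigma^2\Big(1-\frac1n\Big)+2\tau
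\quad\text{or}\quad
\frac1K\sum_{k=1}^K\omega_i[k]>\frac\tau n.\tag{6}$$

**Proposition 1** *Suppose $\mathbb E(\gamma_i-\gamma_j)^2=2\sigma^2$ for all $i\ne j$, with $\sigma$ known. Without attackers, the probability of any alarm is at most $\varepsilon$ once $T$ is large enough. Under any attack that leaves $V_r$ connected, with probability at least $1-\varepsilon$, either a normal node raises an alarm or*
$$\frac1{Kh}\sum_{k=1}^K\sum_{i\in V_r}\big(x_i^k(T)-x^r[k]\big)^2\le\sigma^2\Big(\frac1h-\frac1n\Big)+4\tau,\tag{7}$$
*where $x^r[k]$ is the average reading of the normal nodes.*

*Proof of Proposition 1.* Polarization gives
$$\mathbb E(x^{av}-\gamma_i)^2=\sigma^2\Big(1-\frac1n\Big),\qquad \mathbb E\,\frac1h\sum_{i\in V_r}(\gamma_i-x^r)^2=\sigma^2\Big(1-\frac1h\Big).\tag{8}$$
Without attackers, (1) gives $\mathbb E|x_i(T)-x^{av}|\to0$ and $\mathbb E\omega_i\to0$ as $T\to\infty$. For large $T$, each of the $2n$ tests in (6) therefore fires with probability at most $\varepsilon/(2n)$. We use Hoeffding's inequality for the first test and Markov's for the second.

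Now consider one instance under attack, and write $y_i=x_i(T)$. If a link between normal nodes rings in $[T/2,T]$, the ranges of its two ends intersect. Since $V_r$ is connected, the normal outputs lie in an interval of length at most $\sum_{i\in V_r}\omega_i$. This also holds if a link fails to ring, because then some $\omega_i=1$.

Let $\bar y$ be the midpoint of that interval. Since $\sum_{i\in V_r}(\gamma_i-x^r)=0$,
$$\sum_{i\in V_r}(y_i-x^r)^2=\sum_{i\in V_r}(y_i-\gamma_i)^2-\sum_{i\in V_r}(\gamma_i-x^r)^2+2\sum_{i\in V_r}(y_i-\bar y)(\gamma_i-x^r).$$
The last term is at most $h\sum_{i\in V_r}\omega_i$. Divide by $h$ and average over $k$. If there is no alarm, (6) bounds the first and last terms. By (8) and Hoeffding's inequality, the subtracted term averages at least $\sigma^2(1-1/h)-\tau$ with probability at least $1-\varepsilon$. This gives (7). □

By (8), the first term on the right of (7) equals $\mathbb E(x^{av}-x^r)^2$. This is the error that the attackers cause by following the protocol honestly.

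### B. A Safe Localization Rule

Our rule keeps weighted sums of temporal differences, with a threshold for each weight. The weights are chosen so that a normal node whose inputs pass the tests at level $q$ produces messages that pass at level $q-1$.

Let $\lambda=\Delta/2$. For integers $q\ge0$ and $t\in[0,T]$, set
$$p_q(t)=e^{-\lambda(T-t)}\frac{(\lambda(T-t))^q}{q!},\qquad w_q=\lambda\int_0^Tp_q(t)\,dt.\tag{9}$$
With $p_{-1}=0$, we have
$$p_q'=\lambda(p_q-p_{q-1}),\qquad p_q(T)=\mathbb 1\{q=0\}.\tag{10}$$
Also $w_q=\mathbb P(\mathrm{Poisson}(\lambda T)>q)\le\min\{1,\,2^{-q-1}e^{\lambda T}\}$.

Split the instances into consecutive epochs $m=1,2,\dots$ of lengths $K_m=2^m$. In epoch $m$, use the parameters
$$J=\lceil\Delta T\rceil+m,\qquad \Lambda=\ln\frac{3n\Delta(J+1)(K_m+1)K_m}{\varepsilon},$$
$$a=\Delta\Lambda+\sqrt{2K_m\Delta\Lambda},\qquad b_q=4a\,(J-q+1).\tag{11}$$
Then $a\ge1$ and $K_mw_J\le1$. Write $\varphi_c(x)=|x-c|$.

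**Localization rule at node $i$:**

1. At the start of an epoch, set $\xi_{ij}(q,c)=0$ for each uncut link $(i,j)$, each $q\in\{0,\dots,J\}$ and each $c\in\{0,1/K_m,\dots,1\}$.
2. When $(i,j)$ rings at time $t$ of instance $k$ and delivers $v$, compute the tentative scores
$$\xi_{ij}(q,c)+\lambda p_q(t)\big[\varphi_c(v)-\varphi_c(\gamma_i[k])\big].\tag{12}$$
3. If $v\in[0,1]$ and every tentative score is at most its threshold $b_q$, store the scores and average with $v$. Otherwise, or if $v$ is missing, cut the link.
4. At the ring where a link is cut, and at its later rings in the same epoch, average with $\gamma_i[k]$ instead. From the next epoch on, ignore the link.

The rule is deterministic, sends nothing extra, and uses only $n,\Delta,T,\varepsilon$. The substitute value in step 4 contributes zero to (12). Hence the stored scores always satisfy $\xi_{ij}(q,c)\le b_q$, and the set of links whose rings update $i$ is fixed throughout an epoch.

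**Proposition 2** *Let $0<\varepsilon<1$. For every $\mu$, every $P\in\mathcal P(\mu)$ and every strategy of any number of attackers, the following hold together with probability at least $1-\varepsilon$.*

*(i) No normal node ever cuts a normal neighbor.*

*(ii) For all $K$, all $i\in V_r$ and all convex 1-Lipschitz $\varphi$,*
$$\frac1K\sum_{k=1}^K\big[\varphi(x_i^k(T))-\varphi(\gamma_i[k])\big]\le C_0\big(\Delta T+\ln 2K\big)\sqrt{\frac{\Delta}{K}\ln\frac{n(2+T)K}{\varepsilon}},\tag{13}$$
*where $C_0$ is an absolute constant.*

*(iii) $\liminf_{K\to\infty}D_i(K)\ge\delta(\nu,\mu)$ for all $i\in V_r$.*

*Proof of Proposition 2.* Fix an epoch, a level $q$ and a grid function $\varphi=\varphi_c$. Integrals run over the concatenated instances of the epoch, with $t$ the time within the current instance. Let $N_{ij}$ count the rings of $(i,j)$.

*Step 1: concentration.* For a normal node $j$ and a neighbor $i$, define the process
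$$X_{ji}=\lambda\int p_q(t)\big[\varphi(\gamma_j)-\varphi(x_j(t-))\big](dN_{ij}-dt).$$
If $i$ is also normal, define
$$X'_{ji}=\lambda\int p_q(t)\big[\varphi(x_j(t-))-\varphi(\gamma_i)\big](dN_{ij}-dt),\qquad X''_{ji}=\sum_k\big[\varphi(\gamma_j[k])-\varphi(\gamma_i[k])\big].$$

The first two have the form $X=\int F\,(dN_{ij}-dt)$ with $F$ predictable, $|F|\le\lambda$ and $\int F^2dt\le\lambda K_m$. For $0<\theta\le1/\lambda$, the process
$$\exp\Big(\theta X-\int(e^{\theta F}-1-\theta F)\,dt\Big)$$
is a nonnegative supermartingale. Since $e^u-1-u\le u^2$ for $|u|\le1$, we obtain
$$\mathbb P(\sup X\ge a)\le\exp(-\theta a+\theta^2\lambda K_m).$$
With $\theta=\min\{1/\lambda,\sqrt{\Lambda/(\lambda K_m)}\}$, this is at most $e^{-\Lambda}$.

The increments of $X''_{ji}$ are independent, centered and bounded by 1. Hoeffding's maximal inequality gives the same bound for it.

An epoch has at most $3n\Delta(J+1)(K_m+1)$ such processes, so one of them reaches $a$ with probability at most $\varepsilon2^{-m}$. With probability at least $1-\varepsilon$, none does in any epoch. We work on this event.

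*Step 2: induction over the levels.* Fix a normal node $j$, and consider the first $\kappa$ instances of the epoch, where $0\le\kappa\le K_m$. Put $U^k(t)=\varphi(x_j^k(t))-\varphi(\gamma_j[k])$ and
$$Z_j(q)=\lambda\sum_{k\le\kappa}\int_0^Tp_q(t)U^k(t)\,dt\quad(q\ge0),\qquad Z_j(-1)=\sum_{k\le\kappa}U^k(T).$$
Since $U^k(0)=0$, integration by parts and (10) give, for every $q\ge0$,
$$Z_j(q-1)=Z_j(q)+\sum_{k\le\kappa}\ \sum_{\text{rings }t}p_q(t)\big[U^k(t)-U^k(t-)\big].\tag{14}$$
When $j$ averages with a value $v$, convexity gives
$$U^k(t)-U^k(t-)\le\tfrac12\big[\varphi(v)-\varphi(\gamma_j[k])\big]-\tfrac12U^k(t-).$$

Let $\mathcal N_j$ be the set of neighbors that $j$ had not cut at the start of the epoch. Substituting in (14) and using $2\lambda=\Delta$,
$$\begin{aligned}
Z_j(q-1)&\le Z_j(q)+\frac1\Delta\sum_{i\in\mathcal N_j}\big[\xi_{ji}(q,c)-Z_j(q)+X_{ji}\big]\\
&\le\Big(1-\frac{|\mathcal N_j|}\Delta\Big)Z_j(q)+\frac{|\mathcal N_j|}\Delta\,(b_q+a).
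\end{aligned}\tag{15}$$
Thus $Z_j(q)\le b_q$ implies $Z_j(q-1)\le b_q+a=b_{q-1}-3a$. At the top level, $Z_j(J)\le K_mw_J\le1\le b_J-3a$. By downward induction,
$$Z_j(q)\le b_q-3a\qquad(-1\le q\le J).\tag{16}$$
This step used only the bound on the stored scores. It made no assumption about what the neighbors of $j$ send.

*Step 3: no false cut.* Suppose that the first false cut is made by $i$ against $j$, in instance $\kappa+1$ of some epoch. Up to and including that ring, the link delivered the true state of $j$. Each tentative score (12) therefore equals
$$X'_{ji}+\lambda\int p_q(t)\big[\varphi(x_j(t))-\varphi(\gamma_i)\big]dt.$$
The $\kappa$ completed instances contribute $Z_j(q)+w_qX''_{ji}$ to the second term. The current instance contributes at most 1. By (16), the score is less than
$$a+(b_q-3a)+a+1\le b_q.$$
So $i$ does not cut, a contradiction. This proves (i).

*Step 4: the outputs.* Take $q=-1$ in (16). Rounding an arbitrary $c\in[0,1]$ to the grid changes $Z_j(-1)$ by at most 1.

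On $[0,1]$, every convex 1-Lipschitz function is a constant plus a probability mixture of the functions $\varphi_c$, $c\in[0,1]$. This follows by writing its derivative as $2\Psi-1$ for a distribution function $\Psi$. Hence, for every such $\varphi$ and every initial part of the epoch,
$$\sum_{k\le\kappa}\big[\varphi(x_j^k(T))-\varphi(\gamma_j[k])\big]\le4(J+2)a.$$
The first $K$ instances meet only epochs with $2^m\le K+1$, and summing over these gives (13). The terms $\Delta\Lambda$ in $a$ are absorbed whenever the right side of (13) is below 1. Otherwise (13) is trivial.

Finally, $|x-\alpha|\ge\varphi(\alpha)-\varphi(x)$. By (13) and the strong law of large numbers,
$$\liminf_K D_i(K)\ge\int\varphi\,d\nu-\int\varphi\,d\mu.$$
Applying this along a sequence that approaches the supremum in (3) proves (iii). □

**Remark 1** *Taking $\varphi(x)=\pm x$ shows that the mean output of every normal node converges to the mean reading. The biased attack of [1] therefore cannot persist, however it is disguised. Step 4 of the rule is active in only finitely many epochs, after which the normal nodes run the plain protocol on the surviving links.*

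### C. The Limit of Safe Localization

To show that Proposition 2 cannot be improved, we let one attacker pose as the gateway to a larger network of normal nodes.

A *lift* of $G$ is a finite graph $\tilde G$ with a map $\pi$ from its nodes to $V$, such that the neighbors of each node $u$ are sent to distinct neighbors of $\pi(u)$.

A rule can be run on a lift. Node $u$ executes the algorithm of $\pi(u)$ with its own coins, and all links have independent clocks. A link of $\pi(u)$ that has no counterpart at $u$ rings but delivers nothing. The readings on $\tilde G$ are i.i.d. across instances.

**Lemma 1** *Let the rule be $(\varepsilon,f)$-safe on $\mathcal P$. Let $U$ be a set of nodes of $\tilde G$ whose induced subgraph is mapped by $\pi$ isomorphically onto an induced subgraph of $G$. Suppose that $\pi(U)$ has at most $f$ outside neighbors, and that the readings on $U$ are distributed as those on $\pi(U)$ under some $P\in\mathcal P$. Then, in the run on $\tilde G$, the probability that a link inside $U$ is ever cut is at most $\varepsilon$.*

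*Proof of Lemma 1.* Run the rule on $G$ with readings of law $P$, and let the outside neighbors of $\pi(U)$ be the attackers. In each instance, they sample the readings of $\tilde G\setminus U$ from their conditional law given the readings on $U$, which they identify with those on $\pi(U)$. They then simulate $\tilde G\setminus U$.

A link from $u\in U$ to a node $u'\notin U$ is played on the real link $(\pi(u),\pi(u'))$, with its real clock. By the definition of a lift and the assumption on $U$, these real links are distinct and end at attackers. The attackers are silent on all other links.

The nodes of $\pi(U)$ then have the same joint execution, in law, as the nodes of $U$. They are all normal, so (5) applies. □

**Proposition 3** *Let $G$ be 2-connected, and let $s$ be a node of degree $d_s$. Consider any rule that is $(\varepsilon,\lceil d_s/2\rceil)$-safe on $\mathcal P(\mu)$. Let $M\ge2$ be an integer and $T\ge4(nM)^2\ln(nM)$. Then $s$ alone has a strategy such that, with probability at least $1-3M\varepsilon$, no link is ever cut and*
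$$\limsup_{K\to\infty}D_i(K)\le\delta(\nu,\mu)+\frac2{\sqrt M}\qquad\text{for all }i\ne s.\tag{17}$$
*The strategy uses only the targets and what $s$ observes on its own links.*

*Proof of Proposition 3.* Split the neighbors of $s$ into nonempty sets $S_1,S_2$, each of size at most $\lceil d_s/2\rceil$. Let $\tilde G$ have the $N=nM$ nodes $(v,\ell)$ with $v\in V$ and $\ell\in\mathbb Z_M$, and put $\pi(v,\ell)=v$.

For each $\ell$, the nodes $(v,\ell)$ with $v\ne s$ form a copy of $G-s$. Join $(s,\ell)$ to $(v,\ell)$ for $v\in S_1$, and to $(v,\ell+1)$ for $v\in S_2$. This is a lift with no silent links. It is connected because $G-s$ is.

By Fact 2, choose a coupling such that $\beta(\alpha):=\mathbb E[\gamma\mid\alpha]$ satisfies
$$\mathbb E|\alpha-\beta(\alpha)|\le\delta(\nu,\mu)+0.4/\sqrt M.$$
The real nodes play the parts of $(v,0)$, $v\ne s$, and the attacker simulates all the others. Given $\alpha[k]$, it draws their readings independently from the conditional law of $\gamma$ given $\alpha=\alpha[k]$. Every reading on $\tilde G$ then has marginal law $\mu$.

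For each $\ell$, apply Lemma 1 to the three sets
$$\{(v,\ell):v\ne s\},\qquad\{(v,\ell):v\notin S_2\},\qquad\{(v,\ell+1):v\notin S_1\cup\{s\}\}\cup\{(s,\ell)\}.$$
Their images omit only $\{s\}$, $S_2$ and $S_1$, respectively. In each case the joint law of the readings extends to a member of $\mathcal P(\mu)$. Every link of $\tilde G$ lies inside one of these $3M$ sets. Hence, with probability at least $1-3M\varepsilon$, nothing is ever cut and $\tilde G$ runs the plain protocol.

Let $z$ be the average reading on $\tilde G$. The real nodes make up less than a fraction $1/M$ of it. Given $\alpha$, the other readings are independent with mean $\beta(\alpha)$ and variance at most $1/4$. So
$$\mathbb E|z-\beta(\alpha)|\le\frac1M+\frac1{2\sqrt N}.$$
By Fact 1 and $n\ge3$, the plain protocol on $\tilde G$ satisfies
$$\mathbb E|x_i(T)-\alpha|\le\frac1{\sqrt N}+\frac1M+\mathbb E|\beta(\alpha)-\alpha|\le\delta(\nu,\mu)+\frac2{\sqrt M}.$$
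Its instances are i.i.d., so the strong law of large numbers gives (17). □

**Remark 2** *The proof needs safety only against the three attacker sets $\{s\}$, $S_1$ and $S_2$. If $G$ is $(\lceil d_s/2\rceil+1)$-connected, each of them leaves the normal nodes connected. The failure probability $3M\varepsilon$ does not depend on $n$ or on the number of instances.*

The simulated readings above are correlated through the target. A rule that knows the readings to be independent, as in [1], might exploit this. We now show that such knowledge helps little.

Suppose that under $P$ the readings at the two ends of every link have the same symmetric law $Q$, and that
$$Q\ge\rho\,\mu\otimes\mu\quad\text{for some }\rho\in(0,1).\tag{18}$$
Independent readings satisfy this, as do noisy binary observations of a common signal. Let $\mu_d$ be the law of
$$W=\Big(1-\frac1d\Big)A+\frac1dB,\qquad(A,B)\sim Q.$$
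Since $|W-A|\le1/d$, definition (3) gives $\delta(\nu,\mu_d)\le\delta(\nu,\mu)+1/d$.

**Proposition 4** *Let $G$ be 2-connected with $d\ge3$, and let $P$ satisfy (18). For every $\eta\in(0,1)$ there is a constant $C=C(\eta,\rho)$ with the following property. Let $T\ge Cd^2n^2\ln n$, and let the rule be $(\varepsilon,2\Delta-2)$-safe on the single law $P$. Then any one node $s$ has a strategy such that, with probability at least $1-C\varepsilon\ln n$, it is never isolated and*
$$\limsup_{K\to\infty}D_i(K)\le\delta(\nu,\mu_d)+\eta\qquad\text{for all }i\ne s.\tag{19}$$

*Proof of Proposition 4.* Put $\eta_0=\eta/7$ and $R=\lceil\eta_0^{-2}\rceil$. Choose an even $L\ge2$ with $2R(1-\rho)^{L/2}\le\eta_0$.

*Step 1: the lift.* A *block* is a rooted tree of depth $2g$. Its nodes at even depth are *spokes*, and those at odd depth are *hubs*. Each hub has $d-1$ children, and each spoke of depth less than $2g$ has one. A block with $H$ hubs has $dH+1$ nodes. Take the least $g\ge1$ for which
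$$dH+1\ge(n+RL)/\eta_0.$$

Fix a neighbor $u$ of $s$, and attach a new node $\tilde s$ to $u$ in $G-s$. Then attach $R$ blocks in series. The root of the first block is joined to $\tilde s$ by a path of $L$ links, called a *bridge*. The root of each later block is joined by a bridge to a leaf of the preceding block. Call the resulting graph $\tilde G$.

The added nodes form a tree and have degree at most $d$. Let $\pi$ be the identity on $G-s$, with $\pi(\tilde s)=s$. Extend $\pi$ down the tree by giving the children of each node distinct unused neighbors of its image. This is possible because $G$ has minimum degree $d$. So $\tilde G$ is a lift.

The attacker simulates the tree and is silent on its real links other than $(s,u)$. With constants depending only on $\eta$ and $\rho$, we have $g=O(\ln n)$, and $\tilde G$ has $N=O(dn)$ nodes. Choose $C$ large enough that $T\ge4N^2\ln N$.

*Step 2: the readings.* By Fact 2, couple $\alpha$ with $(A,B)\sim Q$ so that $\beta(\alpha):=\mathbb E[W\mid\alpha]$ satisfies
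$$\mathbb E|\alpha-\beta(\alpha)|\le\delta(\nu,\mu_d)+\eta_0.$$
Given the target, draw $R$ conditionally independent copies $(A_r,B_r)$. Node $\tilde s$ gets the real reading $\gamma_s$.

Write $Q=\rho\,\mu\otimes\mu+(1-\rho)Q'$. The law $Q'$ is symmetric with marginals $\mu$, so it defines a reversible Markov kernel. Mark each bridge link with probability $\rho$, independently of everything else. Let $\mathcal E$ be the event that every bridge has at least two marks. Considering the two halves of each bridge gives $\mathbb P(\mathcal E^c)\le\eta_0$.

- On $\mathcal E$, give all spokes of block $r$ the reading $A_r$ and all its hubs the reading $B_r$. The marks split each bridge into at least three pieces. Fill the two end pieces with $Q'$-chains started from the readings at the ends of the bridge. Fill each inner piece with an independent stationary $Q'$-chain.
- On $\mathcal E^c$, generate the readings in order, starting from $\tilde s$. Take a $Q'$-step across an unmarked link and a fresh sample of $\mu$ across a marked one. In each block, give all spokes the value that arrives at the root. Give all hubs one common $Q$-step from that value.

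Condition on the marks. In both cases, the readings across a marked link have law $\mu\otimes\mu$, and those across an unmarked bridge link have law $Q'$. Those across a block link, or across $(u,\tilde s)$, have law $Q$. Averaging over the marks, *every* added link has pair law exactly $Q$.

*Step 3: few nodes are cut off.* Apply Lemma 1 with $U$ the two ends of an added link. Their images have at most $2\Delta-2$ outside neighbors, so this link is ever cut with probability at most $\varepsilon$. By (5), all links of $G-s$ survive with probability at least $1-\varepsilon$.

Call an added node *lost* if some link on its path to $u$ is ever cut. That path has at most $1+R(L+2g)=O(\ln n)$ links. By Markov's inequality, with probability at least $1-C\varepsilon\ln n$, no link of $G-s$ is cut and at most $\eta_0N$ nodes are lost. On this event $(u,\tilde s)$ survives, since otherwise all added nodes would be lost.

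*Step 4: the outputs.* Let $z$ be the average reading on $\tilde G$, and let $W_r=(1-1/d)A_r+B_r/d$. Four errors separate $z$ from $\beta(\alpha)$:

- the event $\mathcal E$ fails with probability at most $\eta_0$;
- at most $n+RL\le\eta_0N$ nodes lie outside the blocks;
- on $\mathcal E$, the average of block $r$ is within $1/(dH+1)\le\eta_0$ of $W_r$;
- $\mathbb E\big|R^{-1}\sum_rW_r-\beta(\alpha)\big|\le1/(2\sqrt R)\le\eta_0$.

Hence $\mathbb E|z-\beta(\alpha)|\le4\eta_0$.

Fix any connected subgraph $\Gamma$ of $\tilde G$ that contains $G-s$ and omits at most $\eta_0N$ nodes. Its average reading is within $\eta_0$ of $z$. By (1) and $N\ge R$, the plain protocol on $\Gamma$ has mean error at most $\eta_0$ around that average. It therefore satisfies
$$\mathbb E|x_i(T)-\alpha|\le\delta(\nu,\mu_d)+7\eta_0.$$

There are finitely many such $\Gamma$, so the strong law holds for all of them at once, using the same readings and clocks. There are also finitely many cuts, each followed by a finite period of deviation. On the event of Step 3, the real nodes thus eventually run the plain protocol on one of these subgraphs. This proves (19). □

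We can now state the value of the contest between rule and attackers. Fix $G$, $f$ and the joint law of readings and target. Define
$$\mathcal V(\varepsilon,T)=\sup_{\text{rules}}\ \inf_{\text{attacks}}\ \mathbb E\Big[\liminf_{K\to\infty}\frac1h\sum_{i\in V_r}D_i(K)\Big].\tag{20}$$
The supremum is over $(\varepsilon,f)$-safe rules. The infimum is over all sets of at most $f$ attackers and their strategies.

**Theorem 1** *Let $G$ be 2-connected.*

*(a) If $f\ge\lceil d/2\rceil$ and safety is required on $\mathcal P(\mu)$, then*
$$\lim_{\varepsilon\to0}\liminf_{T\to\infty}\mathcal V(\varepsilon,T)=\lim_{\varepsilon\to0}\limsup_{T\to\infty}\mathcal V(\varepsilon,T)=\delta(\nu,\mu).\tag{21}$$
*In particular, the limit is zero if and only if $\nu\le_{cx}\mu$.*

*(b) If $d\ge3$, $f\ge2\Delta-2$, and safety is required only on the true law $P$, which satisfies (18), then both limits in (21) lie between $\delta(\nu,\mu)$ and $\delta(\nu,\mu_d)\le\delta(\nu,\mu)+1/d$.*

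*Proof of Theorem 1.* The limits in $\varepsilon$ exist because $\mathcal V$ is monotone in $\varepsilon$. Proposition 2 gives $\mathcal V(\varepsilon,T)\ge(1-\varepsilon)\delta(\nu,\mu)$ in both cases.

For the upper bounds, note that $\limsup_KD_i(K)\le1+\mathbb E|\alpha|$ almost surely. In case (a), apply Proposition 3 at a node of minimum degree. For large $T$,
$$\mathcal V(\varepsilon,T)\le\delta(\nu,\mu)+\frac2{\sqrt M}+3M\varepsilon\,(1+\mathbb E|\alpha|).$$
Let $\varepsilon\to0$ and then $M\to\infty$. Case (b) follows in the same way from Proposition 4. □

## IV. Numerical Results

The values below come from the formulas above. No simulation is involved.

*The biased attack of [1].* There the readings are uniform on $[-0.5,1.5]$ and the target is standard normal. Our results apply after rescaling. By the mixture representation of convex functions,
$$\delta(\nu,\mu)=\sup_c\big(\mathbb E|\alpha-c|-\mathbb E|\gamma-c|\big).$$
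The maximum is attained where the two distribution functions cross, at $c\approx1.31$, and equals about $0.571$. Our rule holds the consensus at least this far from the target, whatever the number and behavior of the attackers.

*An unbiased attack.* Take the $3\times3$ grid with wrap-around, so that $d=\Delta=4$. Let the readings be independent with variance $\sigma^2$, and let the target be an independent sample of $\mu$. Then $\delta(\nu,\mu)=0$. In the limit of Theorem 1, one attacker imposes this target against every rule that is safe on $\mathcal P(\mu)$ against just two attackers.

Suppose instead that the rule knows the readings are independent, and is safe against six attackers. The attacker can still impose an independent target with law $\mu_4$. Its variance is $5\sigma^2/8$, whereas the true average has variance $\sigma^2/9$.

*Reversing a decision.* Let each sensor observe a common fair bit through independent flips of probability $p\in(0,1/2)$. Then (18) holds with $\rho=4p(1-p)$. Take the target $\alpha=1-x^{av}$.

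By symmetry, $\alpha$ has the same law as $x^{av}$. By exchangeability,
$$x^{av}=\mathbb E\big[(1-1/d)\gamma_1+\gamma_2/d\ \big|\ x^{av}\big],$$
so $\nu\le_{cx}\mu_d$. The limiting value is therefore zero in both parts of Theorem 1. One attacker who sees the current readings can mirror the consensus indefinitely.

For large $n$, the resulting squared error is about $(1-2p)^2$, far above the bound (7) once $K$ is large. The test (6) therefore detects the attack, although no safe rule can stop it.

To conclude, the simulations in [1] found localization easier than detection for the attack studied there. Against arbitrary attackers the order is reversed. Detection can protect the accuracy of the consensus, whereas safe localization can enforce only a convex order constraint on its distribution.

We have not determined the exact value within the gap of $1/d$ in Theorem 1(b), or the best dependence on $T$ in (13). Our impossibility results need long runs, and they do not cover defenses that use signatures, clip or reweight messages, or accept the loss of normal links. Within our model, a defense that guarantees more must give up one of these conditions.
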